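\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\law}{\stackrel{L}{\longrightarrow}}

\title{Autoregressive processes with copula-dependent innovations.\\ Asymptotic normality and feasible estimation.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study the first-order autoregressive process in which the state $Y_{t-1}$ and the next innovation $\xi_t$ are linked by a time-invariant copula. For a gaussian copula and gaussian innovations, Gobbi and Mulinacci proved the $\sqrt T$-asymptotic normality of an infeasible estimator of the autoregressive parameter. We extend their theorem to every positive copula density and every innovation density with a finite fourth moment and, after studentization, to every absolutely continuous copula. We then construct feasible estimators. Under a regularity condition, knowledge of Kendall's tau of the copula suffices for $\sqrt T$-asymptotic normality. If the copula is gaussian and the innovations are not, the data alone suffice. In the fully gaussian model consistent estimation from the data alone is impossible, and we give an efficient estimator when the copula parameter is known.
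\end{abstract}

\section{Introduction}

In this paper we deal with the estimation of $\phi$ in the autoregression $Y_t=\phi Y_{t-1}+\xi_t$, when the innovations have a common distribution $G$ and all the pairs $(Y_{t-1},\xi_t)$ have the same copula $C$.

The model belongs to the C-convolution based processes of Cherubini et al.\ (2011); see also Cherubini and Gobbi (2013) and Cherubini et al.\ (2016). It differs from the stationary copula-based Markov processes (Chen and Fan, 2006, Chen et al., 2009, Beare, 2010) in that the copula of two consecutive states is not given. That copula changes with time and, outside the gaussian case, generally has no closed form. Gobbi and Mulinacci (2017a) treat the case where both $C$ and $G$ are gaussian, which they call DIG-AR(1). They show that ordinary least squares (OLS) is inconsistent and that a bias-corrected estimator is $\sqrt T$-asymptotically normal. Their correction is infeasible: it involves the copula parameter $\rho$, the innovation variance and, through the variances of the states, $\phi$ itself. We are not aware of a later extension of this theorem.

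We improve it in two ways. First, we remove both gaussian assumptions. If $C$ and $G$ have densities and $G$ has a finite fourth moment, the studentized estimator is asymptotically normal, with no smoothness, mixing or ergodicity assumption. A positive copula density gives $\sqrt T$-asymptotic normality with an explicit variance. Second, we remove the infeasibility. Under a regularity condition on $(C,G)$, a quantile of the pairwise slopes is $\sqrt T$-asymptotically normal, and it requires only Kendall's tau of $C$. Among regular models with a gaussian copula, we reach the same conclusion with both $\rho$ and $G$ unknown whenever $G$ is not normal. This exception cannot be avoided, since in the DIG-AR(1) model with unknown parameters no estimator is consistent.

The feasible estimators have relatives in regression analysis. The median of the pairwise slopes is the estimator of Theil (1950) and Sen (1968). Kiviet (2013, 2020) corrects OLS by means of a known correlation between regressor and error, and our efficient estimator is the autoregressive form of his correction. Park and Gupta (2012) combine a gaussian copula with non-normality to dispense with instruments, and Breitung et al.\ (2024) provide an asymptotic theory for independent observations. In these two papers the error, or its endogenous part, is normal and the regressor is not. Here the law of the error is unknown, and the law of the regressor is generated by the dynamics.

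The plan is the following. Section \ref{sec2} presents the model and its stationary limit. Section \ref{sec3} studies temporal dependence. Section \ref{sec4} extends the theorem of Gobbi and Mulinacci, and Section \ref{sec5} deals with feasible estimation. Section \ref{sec6} contains final comments.

\section{The model}\label{sec2}

Throughout, $|\phi|<1$, $C$ is a copula with density $c$, and $G$ is a distribution function with density $g$ and finite mean. We put
$$p(x|u)=c(u,G(x))g(x),$$
choosing a version which is a probability density in $x$ for every $u$. We denote by $X=(U,\xi)$ a vector with joint density $p$, so that $U$ is uniform on $(0,1)$, $\xi\sim G$, and their copula is $C$. We write $N(0,v)$ for the normal law with \emph{variance} $v$, $\Phi$ for the standard normal distribution function and $\law$ for convergence in distribution. The constant $K$ may depend on the model and may change from line to line.

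\begin{definition}
A dependent innovations AR(1) process (DI-AR(1)) is given by $Y_0=0$ and
$$Y_t=\phi Y_{t-1}+\xi_t,\qquad t\ge1,$$
where $\xi_1\sim G$ and, for $t\geq1$, the density of $\xi_{t+1}$ given $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$ is $p(\cdot|U_t)$. Here $U_t=F_t(Y_t)$ and $F_t$ is the distribution function of $Y_t$.
\end{definition}

The markovian DIG-AR(1) process is the case where $C$ is gaussian with parameter $\rho\in(-1,1)$ and $G=N(0,\sigma^2)$.

Let $Q_t$ be the quantile function of $Y_t$, with $Q_0=0$. By induction, $Y_{t+1}$ is distributed as $\phi Q_t(U)+\xi$ and has the density
\begin{equation}\label{dens}
f_{t+1}(y)=\int_0^1p(y-\phi Q_t(u)|u)\,du .
\end{equation}
Hence, for $t\ge1$, $U_t$ is uniform and $Y_t=Q_t(U_t)$ a.s. In particular, all the vectors $X_t=(U_{t-1},\xi_t)$, $t\ge2$, are distributed as $X$.

\begin{proposition}\label{contr}
There is a unique integrable quantile function $Q$ such that $\phi Q(U)+\xi$ is distributed as $Q(U)$. If $\E|\xi|^a<\infty$ with $a\ge1$, then $\|Q_t-Q\|_a\le|\phi|^t\|Q\|_a<\infty$.
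\end{proposition}
\begin{proof}
Quantile functions form a closed subset of $L^a(0,1)$. The distance between two of them is the smallest $L^a$ distance between random variables with the corresponding laws. Therefore the map sending $R$ to the quantile function of $\phi R(U)+\xi$ is a contraction with constant $|\phi|$. It sends $Q_t$ to $Q_{t+1}$, and Banach's fixed point theorem applies.
\end{proof}

Let $F$ be the distribution function of $Q(U)$. Its density $f$ is given by (\ref{dens}) with $Q$ in place of $Q_t$. We call \emph{limit process} the stationary Markov process $(Y_t^*)_{t\in\mathbb Z}$ with marginal $F$ and transition density $p(y'-\phi y|F(y))$. Its transition operator is denoted by $P$, and $X_t^*=(F(Y^*_{t-1}),Y_t^*-\phi Y^*_{t-1})$.

\begin{proposition}\label{coup}
Fix $m\geq1$. The vectors $(Y_t,\dots,Y_{t+m})$ and $(Y_0^*,\dots,Y_m^*)$ can be coupled so that they coincide with probability tending to one as $t\to\infty$. Under this coupling, $\chi(X_{t+j})-\chi(X_j^*)\to0$ in $L^1$ for $1\le j\le m$, whenever $\E|\chi(X)|<\infty$.
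\end{proposition}
\begin{proof}
Translations are continuous in $L^1(\mathbb R)$, so (\ref{dens}) and Proposition \ref{contr} give $\|f_t-f\|_1\to0$. Thus $F_t\to F$ uniformly. Given $\varepsilon>0$, take a continuous map $\tilde p:[0,1]\to L^1(\mathbb R)$ with $\int_0^1\|p(\cdot|u)-\tilde p(u)\|_1du\le\varepsilon$. Since $F_t(Y_t)$ and $F(Y_0^*)$ are uniform,
$$\limsup_t\int\|p(\cdot|F_t(y))-p(\cdot|F(y))\|_1\min(f_t(y),f(y))\,dy\le2\varepsilon .$$
It follows that $\int\|p(\cdot|F_t(y))-p(\cdot|F(y))\|_1f(y)dy\to0$. By induction on $m$, the total variation distance between the laws of the two vectors tends to zero, which gives the coupling. Under it $X_{t+j}-X_j^*\to0$ in probability. Both terms are distributed as $X$, so the last claim follows by approximating $\chi$ in $L^1$ with bounded uniformly continuous functions.
\end{proof}

\section{Ergodic and mixing properties}\label{sec3}

In this section we derive the temporal dependence of the process from assumptions on $C$ and $G$ alone.

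\begin{proposition}\label{erg}
If $c>0$ almost everywhere, the limit process is ergodic.
\end{proposition}
\begin{proof}
Suppose that $P\ind_A=\ind_A$ $F$-a.e. Let $P_0$ be the transition operator of the AR(1) process with parameter $\phi$ and independent innovations of law $G$. For $F$-almost every $y$, the laws $P(y,\cdot)$ and $P_0(y,\cdot)$ have the same null sets. Hence $P_0\ind_A=\ind_A$ $F$-a.e., and $P_0$ preserves $F$-a.e.\ equality because $P$ does. Thus $P_0^k\ind_A=\ind_A$ $F$-a.e.\ for all $k$. Conditioning on the first $k-1$ innovations gives
$$|P_0^k\ind_A(y)-P_0^k\ind_A(y')|\le\|g(\cdot-\phi^k(y-y'))-g\|_1\longrightarrow0,$$
so $\ind_A$ is $F$-a.e.\ constant.
\end{proof}

The next property does not need ergodicity. It says that the endpoints of a long block carry little information on a martingale accumulated inside the block.

\begin{proposition}\label{bridge}
If $\E[d(X)^2]<\infty$ and $\E[d(X)|U]=0$, then
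$$\E\Big|\E\Big[\sum_{j=1}^md(X_j^*)\,\Big|\,Y_0^*,Y_m^*\Big]\Big|=o(\sqrt m).$$
\end{proposition}
\begin{proof}
Put $S=\sum_{j=1}^md(X_j^*)$, so that $\|S\|_2=\sqrt m\|d(X)\|_2$. After dropping the first and last summands and shifting time, it is enough to prove the claim with conditioning on $(Y^*_{-1},Y^*_{m+1})$.

Let $k$ be the density of $(Y_0^*,Y_1^*)$ with respect to $F\otimes F$. Given $Y_0^*,\dots,Y_m^*$, the variables $Y^*_{-1}$ and $Y^*_{m+1}$ are independent, with $F$-densities $k(\cdot,Y_0^*)$ and $k(Y_m^*,\cdot)$. Therefore
\begin{equation}\label{br}
\E\big|\E[S|Y^*_{-1},Y^*_{m+1}]\big|=\iint\big|\E[k(y,Y_0^*)\,S\,k(Y_m^*,y')]\big|\,dF(y)dF(y').
\end{equation}
Let $\bar k$ be the average of $k$ over the cells of a finite product partition, chosen so that $\|k-\bar k\|_1\le\varepsilon$. Like $k$, it integrates to one in each variable. The random variables $\int|k-\bar k|(y,Y_0^*)dF(y)$ and $\int|k-\bar k|(Y_m^*,y')dF(y')$ are bounded by $2$ and have mean at most $\varepsilon$. So replacing $k$ by $\bar k$ changes (\ref{br}) by at most $2\sqrt{2\varepsilon}\|S\|_2$.

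It remains to show that $\E[\ind_A(Y_0^*)S\ind_B(Y_m^*)]=o(\sqrt m)$ for fixed sets $A$ and $B$. By the martingale difference property, this expectation equals
$$\sum_{j=1}^m\E\Big[\ind_A(Y_0^*)\,d(X_j^*)\big(P^{m-j}\ind_B(Y_j^*)-P^{m-j+1}\ind_B(Y_{j-1}^*)\big)\Big].$$
Its modulus is at most $\|d(X)\|_2\sum_{i<m}\delta_i$, where $\delta_i^2=\|P^i\ind_B\|^2_{L^2(F)}-\|P^{i+1}\ind_B\|^2_{L^2(F)}$. Since $\sum_i\delta_i^2\le1$, we have $\sum_{i<m}\delta_i=o(\sqrt m)$.
\end{proof}

For the feasible estimators we need a rate of mixing. Let $H(z,\zeta)$ be the quantile of order $\Phi(\zeta)$ of the density $p(\cdot|\Phi(z))$. If $Z$ and $Z'$ are independent standard normal variables, then $(\Phi(Z),H(Z,Z'))$ is distributed as $X$.

\begin{definition}
The model is \emph{regular} if $p$ is positive and $C^1$ on $\mathbb R\times(0,1)$, $H$ is $C^1$ on $\mathbb R^2$, and there is a constant $K_0$ such that, for all $u,z,\zeta$,
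\begin{equation}\label{fish}
\int\frac{(\partial_xp)^2+u^2(1-u)^2(\partial_up)^2}{p}\,dx\le K_0,
\end{equation}
\begin{equation}\label{grad}
|\nabla H(z,\zeta)|\le K_0\big(1+\sqrt{z^2+\zeta^2}\big).
\end{equation}
\end{definition}

In a regular model $\xi$ has all moments, and $p\le\int|\partial_xp|dx\le\sqrt{K_0}$. Hence $g$, $f_t$ and $f$ are bounded, positive and continuous.

As an example, let $C$ be gaussian, $\bar\rho=\sqrt{1-\rho^2}$ and $h=G^{-1}\circ\Phi$. Then $H(z,\zeta)=h(w)$ with $w=\rho z+\bar\rho\zeta$. At the point $x=h(w)$, $u=\Phi(z)$ we have
$$\partial_x\log p=-\frac{\zeta}{\bar\rho h'(w)}-\frac{h''(w)}{h'(w)^2},\qquad\partial_u\log p=\frac{\rho\zeta}{\bar\rho\,\Phi'(z)}.$$
So the model is regular if $h$ is $C^2$, $K^{-1}\le h'(w)\le K(1+|w|)$ and $|h''|\le Kh'^2$. This includes normal and logistic innovations, and in particular every DIG-AR(1) process.

With these two marginals one may also take any copula density which is positive and $C^1$ on the closed square, such as Frank's. Indeed (\ref{fish}) is then immediate. Condition (\ref{grad}) follows by differentiating $\int_0^{G(H)}c(\Phi(z),w)dw=\Phi(\zeta)$ and using $g\ge K^{-1}\min(G,1-G)$.

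For a Markov process, the $\beta$-mixing coefficients are
$$\beta_k=\sup_{t\ge1}\E\sup_B\big|\Pp(Y_{t+k}\in B|Y_t)-\Pp(Y_{t+k}\in B)\big|.$$
They bound the total variation distance between the joint law of $(Y_j)_{j\le t}$ and $(Y_j)_{j\ge t+k}$ and the product of the two laws. We set $\beta_k=1$ for $k\le0$. The mixing criterion of Gobbi and Mulinacci (2017b) assumes that the maximal correlations of the pairs $(Y_t,Y_{t+1})$ stay away from one. In our setting this has to be proved, since the copulas of these pairs are not explicit.

\begin{proposition}\label{mix}
In a regular model there is $\theta\in(0,1)$ such that, for all $t\geq1$ and all bounded $w$,
\begin{equation}\label{gap}
\Var\big(\E[w(Y_{t+1})|Y_t]\big)\le\theta^2\Var\big(w(Y_{t+1})\big).
\end{equation}
Moreover $\beta_k\le K\theta^{2k/3}$.
\end{proposition}
\begin{proof}
First we show that the quantities $L_t=\sup_y\min(F_t(y),1-F_t(y))/f_t(y)$, with $L_0=0$, are bounded. Suppose $L_t<\infty$, so that $Q_t'(u)\le L_t/\min(u,1-u)$. The variable $Y_{t+1}$ is distributed as $\Psi_t(Z,Z')$, where
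$$\Psi_t(z,\zeta)=\phi Q_t(\Phi(z))+H(z,\zeta).$$
Put $r=\sqrt{z^2+\zeta^2}$. From $\Phi'(z)\le(1+|z|)(1-\Phi(|z|))$ and (\ref{grad}) we get $|\nabla\Psi_t|\le(|\phi|L_t+K_0)(1+r)$.

Choose $r_0$ with $|\phi|(1+1/r_0)<1$. The functions $Q_t$ are monotone and bounded in $L^1$, hence uniformly bounded on compact subsets of $(0,1)$. So there is $y_0$, independent of $t$, such that $|\Psi_t|\le y_0$ for $r\le r_0$. In polar coordinates $\ell=r^2/2$ is standard exponential and independent of the angle, and for $r\ge r_0$
$$|\partial_\ell\Psi_t|\le A_t:=(1+1/r_0)(|\phi|L_t+K_0).$$
Let $\chi$ be a smooth distribution function vanishing on $(-\infty,y_0]$. Integration by parts along each ray gives
$$\E[\chi(\Psi_t)]=\E[\chi'(\Psi_t)\partial_\ell\Psi_t]\le A_t\E[\chi'(\Psi_t)].$$
Letting $\chi'$ concentrate at $y>y_0$, we obtain $1-F_{t+1}(y)\le A_tf_{t+1}(y)$. In the same way $F_{t+1}(y)\le A_tf_{t+1}(y)$ for $y<-y_0$. Restricting the integral (\ref{dens}) to $[1/4,3/4]$ shows that $f_{t+1}\ge c_0>0$ on $[-y_0,y_0]$, with $c_0$ independent of $t$. Hence $L_{t+1}\le\max(A_t,1/c_0)$, and $\sup_tL_t<\infty$ by the choice of $r_0$.

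Now let $\Lambda$ be the distribution function with density $\Lambda'(x)=\exp(-|x|)/2=\min(\Lambda(x),1-\Lambda(x))$. The functions $q_t=Q_t\circ\Lambda$ have uniformly bounded derivatives. Let
$$\psi_x(y)=\sqrt{p(y-\phi q_t(x)|\Lambda(x))}$$
be the square root of the transition density from the state $q_t(x)$. By (\ref{fish}), $\|\psi_{x'}-\psi_x\|_2\le K_1|x'-x|$ with $K_1$ independent of $t$. The function $\bar w(x)=\E[w(Y_{t+1})|Y_t=q_t(x)]$ satisfies
$$\bar w(x')-\bar w(x)=\int(w-\bar w(x))(\psi_{x'}+\psi_x)(\psi_{x'}-\psi_x)\,dy .$$
By the Cauchy--Schwarz inequality, $\bar w$ is Lipschitz with constant $4K_1\|w\|_\infty$, and almost everywhere
$$\bar w'(x)^2\le4K_1^2\Var\big(w(Y_{t+1})|Y_t=q_t(x)\big).$$
The law $\Lambda$ satisfies the Poincar\'e inequality $\Var_\Lambda(\bar w)\le4\int\bar w'^2d\Lambda$ (see Bobkov and Ledoux, 1997). Thus
$$\Var_\Lambda(\bar w)\le16K_1^2\big(\Var(w(Y_{t+1}))-\Var_\Lambda(\bar w)\big),$$
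which is (\ref{gap}) with $\theta^2=16K_1^2/(1+16K_1^2)$.

Finally, for $k\ge1$ let $\delta(x)=\Pp(Y_{t+k}\in B|Y_t=q_t(x))-\Pp(Y_{t+k}\in B)$. This function is Lipschitz with constant $K_2=\max(1,4K_1)$, and $\int\delta^2d\Lambda\le\theta^{2k}$ by iteration of (\ref{gap}). Within distance $|\delta(x)|/(2K_2)$ of $x$ we have $|\delta|\ge|\delta(x)|/2$ and $\Lambda'\ge\Lambda'(x)/2$. Hence $|\delta(x)|^3\Lambda'(x)\le K\theta^{2k}$ for all $x$, $t$ and $B$. Therefore $\beta_k\le K\theta^{2k/3}\int\Lambda'(x)^{2/3}dx$.
\end{proof}

As a consequence, in a regular model, for every bounded $\chi$ with $\E[\chi(X)]=0$,
\begin{equation}\label{clt}
\frac1{\sqrt T}\sum_{t=2}^T\chi(X_t)\law N(0,\Omega(\chi)),\qquad\Omega(\chi)=\sum_{j\in\mathbb Z}\E[\chi(X_0^*)\chi(X_j^*)].
\end{equation}
Indeed, the covariance at lag $j$ is bounded by $K\beta_{j-1}$ and converges by Proposition \ref{coup}, so the variance of the left-hand side tends to $\Omega(\chi)$. If the limit is zero there is nothing more to prove. Otherwise we apply Herrndorf (1984): the central limit theorem holds for a bounded centered sequence with summable strong mixing coefficients, provided that the variance of the normalized sums has a positive limit.

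\section{The infeasible estimator under a general copula}\label{sec4}

From now on sums run over $t=2,\dots,T$ unless otherwise stated, and $n=T-1$. Let $\mu(u)=\E[\xi|U=u]$ and $v(u)=\Var(\xi|U=u)$. The OLS estimator and its corrected version are
$$\hat\phi_T=\frac{\sum Y_tY_{t-1}}{\sum Y_{t-1}^2},\qquad\tilde\phi_T=\hat\phi_T-\frac{\sum Y_{t-1}\mu(U_{t-1})}{\sum Y_{t-1}^2}.$$
In the DIG-AR(1) model $\mu(U_{t-1})=\rho\sigma Y_{t-1}/V_{t-1}$, where $V_t^2=\Var(Y_t)$, so $\tilde\phi_T$ is the estimator of Gobbi and Mulinacci (2017a).

The usual martingale central limit theorems require the normalized conditional variance to converge. We do not have this information for a process which is neither stationary nor ergodic. We condition instead on the endpoints of blocks, a device used for stationary chains by Peligrad (2020).

\begin{theorem}\label{inf}
Let $(Y_t)_t$ be a DI-AR(1) process. Assume that $\E[\xi^4]<\infty$, or that $\E[\xi^2]<\infty$ and $v$ is bounded.
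\begin{enumerate}
\item[(i)] We have $\tilde\phi_T-\phi=O_P(T^{-1/2})$ and
$$\frac{\sum Y_{t-1}^2}{\sqrt{\sum Y_{t-1}^2v(U_{t-1})}}\,(\tilde\phi_T-\phi)\law N(0,1).$$
\item[(ii)] If $c>0$ almost everywhere or, more generally, if the limit process is ergodic, then
$$\sqrt T(\tilde\phi_T-\phi)\law N\left(0,\frac{\int_0^1Q(u)^2v(u)\,du}{\big(\int_0^1Q(u)^2\,du\big)^2}\right).$$
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\tilde\phi_T-\phi=\sum Y_{t-1}(\xi_t-\mu(U_{t-1}))/\sum Y_{t-1}^2$. By Proposition \ref{contr} and H\"older's inequality, replacing $Y_{t-1}$ by $Q(U_{t-1})$ changes these two sums, and $\sum Y_{t-1}^2v(U_{t-1})$, by quantities bounded in $L^1$. We therefore study
$$S_T=\sum d(X_t),\qquad B_T=\sum b(U_{t-1}),\qquad I_T=\sum Q(U_{t-1})^2,$$
where $d(u,x)=Q(u)(x-\mu(u))$ and $b=Q^2v$. The $d(X_t)$ are identically distributed, square integrable martingale differences with conditional variances $b(U_{t-1})$.

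If $B_T\le\delta n$, at least half of its summands are at most $2\delta$. Since $b(U)>0$ a.s., Markov's inequality gives
\begin{equation}\label{low}
\sup_T\Pp(B_T\le\delta n)\le2\Pp(b(U)\le2\delta)\longrightarrow0\quad\text{as }\delta\downarrow0.
\end{equation}
The same holds for $I_T$. As $\E[S_T^2]=O(T)$, this proves the rate, and (i) reduces to $S_T/\sqrt{B_T}\law N(0,1)$.

Put $S_{t,m}=\sum_{j=1}^md(X_{t+j})$ and $R_{t,m}=\E[S_{t,m}|Y_t,Y_{t+m}]$. The family $\{S_{t,m}^2/m\}_{t,m}$ is uniformly integrable. To see this, split $d$ into a bounded part and a part with small $L^2$ norm, both centered given $U$; by Burkholder's inequality the sums of the bounded part have fourth moment $O(m^2)$. Hence $\{R_{t,m}^2/m\}_{t,m}$ is uniformly integrable too. Moreover
$$\E|R_{t,m}|=\sup_{|w|\le1}\E[S_{t,m}w(Y_t,Y_{t+m})],$$
and by Proposition \ref{coup} this converges, as $t\to\infty$, to the quantity estimated in Proposition \ref{bridge}. Together with uniform integrability, this yields
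$$\varepsilon_m:=\limsup_t\E[R_{t,m}^2]/m\longrightarrow0\quad\text{as }m\to\infty .$$

Fix $m$, let $t_j=1+jm$, and let $\mathcal G$ be generated by the $Y_{t_j}$ with $t_j\le T$. Summing over the complete blocks $0\le j<\lfloor n/m\rfloor$, define
$$\eta_j=S_{t_j,m}-R_{t_j,m},\qquad S_T'=\sum_j\eta_j,\qquad B_T'=\sum_j\E[\eta_j^2|\mathcal G].$$
By the Markov property, the $\eta_j$ are independent and centered given $\mathcal G$, and $\E[\eta_j^2|\mathcal G]$ is a function of $(Y_{t_j},Y_{t_{j+1}})$. Both sequences
$$R_{t_j,m}\qquad\text{and}\qquad\E[\eta_j^2|\mathcal G]+R_{t_j,m}^2-\sum_{t=t_j+1}^{t_{j+1}}b(U_{t-1})$$
are martingale differences with respect to $(\mathcal F_{t_{j+1}})_j$. The first is orthogonal. The second is uniformly integrable, so its averages tend to zero in $L^1$ (Andrews, 1988). The last, incomplete block is negligible, and we obtain
\begin{equation}\label{appr}
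\limsup_T\frac{\E[(S_T-S_T')^2]}T\le\varepsilon_m,\qquad\limsup_T\frac{\E|B_T-B_T'|}T\le\varepsilon_m .
\end{equation}

For independent centered variables $\zeta_j$ with total variance one, the distribution function of $\sum_j\zeta_j$ differs from $\Phi$ by at most $K\sum_j\E\min(\zeta_j^2,|\zeta_j|^3)$, with $K$ absolute (Chen and Shao, 2001). We apply this conditionally on $\mathcal G$, on the event $\{B_T'\ge\delta T\}$, and get
$$\sup_x\big|\Pp(S_T'\le x\sqrt{B_T'})-\Phi(x)\big|\le\Pp(B_T'<\delta T)+K\sum_j\E\min\Big(\frac{\eta_j^2}{\delta T},\frac{|\eta_j|^3}{(\delta T)^{3/2}}\Big).$$
The last sum tends to zero as $T\to\infty$, by uniform integrability. By (\ref{low}) and (\ref{appr}), the first term vanishes when we let $T\to\infty$, then $m\to\infty$, then $\delta\to0$. The same two relations show that $S_T/\sqrt{B_T}-S_T'/\sqrt{B_T'}\to0$ in probability when $T\to\infty$ and then $m\to\infty$. This proves (i).

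For (ii), let $\E|\chi(X)|<\infty$. Cutting the sum into blocks and using Proposition \ref{coup},
$$\limsup_T\E\Big|\frac1n\sum\chi(X_t)-\E[\chi(X)]\Big|\le\E\Big|\frac1m\sum_{j=1}^m\chi(X_j^*)-\E[\chi(X)]\Big|.$$
The right-hand side tends to zero as $m\to\infty$ by the ergodic theorem, which applies when $c>0$ thanks to Proposition \ref{erg}. Thus $B_T/T\to\int Q^2v$ and $I_T/T\to\int Q^2$ in $L^1$, and (ii) follows from (i).
\end{proof}

In the DIG-AR(1) model $Q=\bar V\Phi^{-1}$, with $\bar V=\lim V_t$, and $v=\sigma^2(1-\rho^2)$. The limit in (ii) then has standard deviation $\sigma\sqrt{1-\rho^2}/\bar V$, which is Theorem 4.1 of Gobbi and Mulinacci (2017a).

Part (ii) can fail without ergodicity. Let $0\le\phi<1$, let $c=2$ on $(0,\frac12)^2\cup(\frac12,1)^2$, and let $G$ be the equal mixture of the uniform laws on $(-2,0)$ and $(\frac12,\frac32)$. Then $Y_t$ never changes sign, and given its sign it is a classical AR(1) process. The limit of $\sqrt T(\tilde\phi_T-\phi)$ is a mixture of two centered normal laws with variances $\big((1-\phi^2)^{-1}+a(1-\phi)^{-2}\big)^{-1}$, $a=3$ and $a=12$.

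The fourth moment in (ii) cannot be replaced by a lower one either. For $\phi=0$ the model contains the stationary ARCH(1) processes with gaussian noise and tail index in $(2,4)$. For them $\tilde\phi_T$ is the sample autocorrelation, which converges more slowly than $T^{-1/2}$ (Davis and Mikosch, 1998).

\section{Feasible estimators of the autoregressive parameter}\label{sec5}

We begin with the DIG-AR(1) model. Put $\omega=\sigma\sqrt{1-\rho^2}$ and $\kappa=\rho/\sqrt{1-\rho^2}$. For $t\ge2$,
\begin{equation}\label{gauss}
Y_t=a_tY_{t-1}+\omega\epsilon_t,\qquad a_t=\phi+\frac{\kappa\omega}{V_{t-1}},\qquad V_t^2=(\phi V_{t-1}+\kappa\omega)^2+\omega^2,
\end{equation}
where the $\epsilon_t$ are i.i.d.\ standard normal and independent of $Y_1\sim N(0,\sigma^2)$. By Proposition \ref{contr}, $\bar V$ is the unique fixed point of the last recursion, and $a_t$ converges geometrically to $\tau=\phi+\kappa\omega/\bar V$. Since $\bar V^2(1-\tau^2)=\omega^2$,
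\begin{equation}\label{inv}
\phi=\psi(\tau),\qquad\text{where }\psi(x)=x-\kappa\sqrt{1-x^2}.
\end{equation}

\begin{proposition}\label{imp}
For every DIG-AR(1) process and every $\phi'\in(-1,1)$ there is a DIG-AR(1) process with autoregressive parameter $\phi'$ such that the laws of the two infinite trajectories are mutually absolutely continuous. Hence no estimator of $\phi$ is consistent when $\rho$ and $\sigma$ are unknown.
\end{proposition}
\begin{proof}
The pair $(\kappa,\omega)$ ranges over $\mathbb R\times(0,\infty)$. Keep $\omega$ and take $\kappa'=(\tau-\phi')\bar V/\omega$. Then $\bar V$ is also the fixed point of the new recursion, so the new coefficients $a_t'$ converge geometrically to the same $\tau$. By (\ref{gauss}), the relative entropy of the two laws of $(Y_1,\dots,Y_T)$, in either direction, is at most $K+K\sum(a_t-a_t')^2$, which is bounded in $T$. The likelihood ratios are therefore uniformly integrable, and the laws of the trajectories are equivalent. A statistic converging in probability to $\phi$ under one law does so under the other.
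\end{proof}

Some outside information is thus necessary. The value of $\rho$ is enough, and nothing is lost by not knowing $\sigma$.

\begin{theorem}\label{eff}
In the DIG-AR(1) model with known $\rho$, the estimator $\phi_T^E=\hat\phi_T-\kappa\sqrt{(1-\hat\phi_T^2)^+}$ satisfies
$$\sqrt T(\phi_T^E-\phi)\law N\Big(0,\frac1{1-\rho^2}-\phi^2\Big).$$
It is efficient in the sense of H\'ajek's convolution theorem, even among estimators that use $\sigma$.
\end{theorem}
\begin{proof}
We have $\hat\phi_T-\tau=\tilde\phi_T-\phi+\sum(a_t-\tau)Y_{t-1}^2/\sum Y_{t-1}^2$, and the last term is $O_P(1/T)$. Put $\Xi_T=\sum Y_{t-1}\epsilon_t/(\omega\sqrt T)$. Theorem \ref{inf} and its proof give $\Xi_T\law N(0,(1-\tau^2)^{-1})$ and $\sqrt T(\hat\phi_T-\tau)=(1-\tau^2)\Xi_T+o_P(1)$. By (\ref{inv}),
\begin{equation}\label{lin}
\sqrt T(\phi_T^E-\phi)=\psi'(\tau)(1-\tau^2)\Xi_T+o_P(1).
\end{equation}
The limit variance is $(\sqrt{1-\tau^2}+\kappa\tau)^2=1+\kappa^2-\psi(\tau)^2=(1-\rho^2)^{-1}-\phi^2$.

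Now fix $\rho$ and $\sigma$, and denote by a dot the derivative in $\phi$. From (\ref{gauss}),
$$\dot V_t=\frac{\phi V_{t-1}+\kappa\omega}{V_t}\,(V_{t-1}+\phi\dot V_{t-1}).$$
The fraction is less than one in modulus, and both it and $V_t$ converge locally uniformly in $\phi$. Hence $\dot V_t$ converges locally uniformly, and so does $\dot a_t$, with limit $\dot\tau=1/\psi'(\tau)$. Consequently $\delta_t=a_t(\phi+x/\sqrt T)-a_t(\phi)$ satisfies $\sum(\delta_t-x\dot\tau/\sqrt T)^2\to0$. The log-likelihood ratio of $\phi+x/\sqrt T$ to $\phi$ is
$$\sum\frac{\delta_tY_{t-1}\epsilon_t}\omega-\sum\frac{\delta_t^2Y_{t-1}^2}{2\omega^2}=x\dot\tau\,\Xi_T-\frac{x^2}2\mathcal I+o_P(1),\qquad\mathcal I=\frac{\dot\tau^2}{1-\tau^2}.$$
The model is thus locally asymptotically normal, and the right-hand side of (\ref{lin}) is $\mathcal I^{-1}\dot\tau\,\Xi_T+o_P(1)$. By Le Cam's third lemma $\phi_T^E$ is a regular estimator, and it attains the variance bound $\mathcal I^{-1}$ (see van der Vaart, 1998).
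\end{proof}

We now leave $G$ unknown. Consider the residuals $e_t(b)=Y_t-bY_{t-1}$ and their limit version $e(b)=\xi-(b-\phi)Q(U)$. Let $G_b$ be the distribution function of $e(b)$, and let $W(b)=G_b(e(b))$. A prime on a random variable denotes an independent copy. We look for the value of $b$ at which the ranks of $(Y_{t-1},e_t(b))$ agree with what is known about $C$.

The first statistic is the empirical distribution function of the pairwise slopes, with its population counterpart:
$$D_T(b)=\frac1{n^2}\#\Big\{(s,t):s\ne t,\ \frac{Y_t-Y_s}{Y_{t-1}-Y_{s-1}}\le b\Big\},\qquad D(b)=\Pp\big((U-U')(e(b)-e'(b))<0\big).$$
Then $D(\phi)=\alpha:=(1-\tau_C)/2$, where $\tau_C$ is Kendall's tau of $C$. For a gaussian copula, $\alpha=\arccos(\rho)/\pi$. We define
\begin{equation}\label{slope}
\phi_T^S=\inf\{b:D_T(b)\ge\alpha\}.
\end{equation}

The second statistic takes values in the Hilbert space $L^2([0,1]^2)$. Let $J(u,w)$ be the function $(\lambda_1,\lambda_2)\mapsto\exp(\lambda_1u+\lambda_2w)$, and let $J_1,J_2$ be its derivatives in $u$ and $w$. With the ranks $\hat U_t=n^{-1}\#\{s:Y_{s-1}\le Y_{t-1}\}$ and $\hat W_t(b)=n^{-1}\#\{s:e_s(b)\le e_t(b)\}$, put
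$$M_T(b)=\frac1n\sum J(\hat U_t,\hat W_t(b)),\qquad M(b)=\E[J(U,W(b))].$$
Let $\Gamma(r)=\E[J(\Phi(Z),\Phi(rZ+\sqrt{1-r^2}Z'))]$ be the Laplace transform of the gaussian copula with parameter $r$. We choose measurably
\begin{equation}\label{md}
(\phi_T^M,\rho_T^M)\in\operatorname*{argmin}_{(b,r)\in[-1,1]^2}\|M_T(b)-\Gamma(r)\|.
\end{equation}
The minimum exists because $M_T$ takes finitely many values and $\Gamma$ is continuous. This estimator depends on the data only.

Both statistics are step functions of $b$. The next proposition provides the linearization we need.

\begin{proposition}\label{exp}
In a regular model, let $(A_T,A)$ be either $(D_T,D)$ or $(M_T,M)$, and put $\Delta_T(b)=A_T(b)-A(b)-A_T(\phi)+A(\phi)$. Then $A$ is Lipschitz and differentiable,
\begin{equation}\label{e1}
A_T(\phi)-A(\phi)=\frac1n\sum\chi_A(X_t)+o_P(T^{-1/2})=O_P(T^{-1/2}),
\end{equation}
\begin{equation}\label{e2}
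\sup_{|b-\phi|\le2}\frac{\|\Delta_T(b)\|}{T^{-1/2}+|b-\phi|}=o_P(1).
\end{equation}
Here, with $w=G(x)$ and $W=G(\xi)$,
\begin{align*}
\chi_D(u,x)&=2\big(u+w-2C(u,w)-\alpha\big),\\
\chi_M(u,x)&=J(u,w)-M(\phi)+\E\big[J_1(U,W)(\ind_{\{u\le U\}}-U)+J_2(U,W)(\ind_{\{w\le W\}}-W)\big].
\end{align*}
\end{proposition}
\begin{proof}
Put $R=Q(U)-Q(U')$. Then $D(b)=\Pp((\xi-\xi')/R\le b-\phi)$ and $W(b)=\Pp(\xi'\le\xi-(b-\phi)R\,|X)$. As $p$ is bounded and continuous,
\begin{equation}\label{der}
D'(b)=\E\big[|R|\,p(\xi'+(b-\phi)R|U)\big],\qquad\partial_bW(b)=-\E\big[R\,p(\xi-(b-\phi)R|U')\,\big|X\big].
\end{equation}
So $0<D'\le K$ and $|\partial_bW(b)|\le K(1+|Q(U)|)$, which proves the first assertion.

We next fix $b$ with $|b-\phi|\le5$; all constants will be uniform in $b$. Observe that altering one comparison between two residuals changes $A_T(b)$ by at most $K/n^2$. Replace $e_t(b)$ by $e_t^\circ=\xi_t-(b-\phi)Q(U_{t-1})$, and put $\delta_t=|Q_{t-1}-Q|(U_{t-1})$. The comparison of the indices $s<t$ is altered only if $|e_t(b)-e_s(b)|\le5(\delta_s+\delta_t)$. Given $\mathcal F_{t-1}$, only $\xi_t$ is random in this inequality, and its density is bounded. By Proposition \ref{contr} the probability is at most $K|\phi|^{s-1}$. Thus the replacement changes $A_T(b)$ by $O(1/T)$ in $L^1$.

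After the replacement, $D_T(b)$ is a.s.\ equal to $n^{-2}\sum_{s,t}k_b(X_t,X_s)$, with
$$k_b(X,X')=\ind_{\{(U-U')(e(b)-e'(b))<0\}}.$$
Taylor's formula gives the same representation for $M_T(b)$, with
$$k_b(X,X')=J+J_1\cdot(\ind_{\{U'\le U\}}-U)+J_2\cdot(\ind_{\{W'(b)\le W(b)\}}-W(b)),$$
where $J,J_1,J_2$ are evaluated at $(U,W(b))$, up to a remainder of norm at most $K(\gamma_1^2+\gamma_2^2)$. Here $\gamma_1$ and $\gamma_2$ are the uniform distances between the identity and the empirical distribution functions of the uniform variables $U_{t-1}$ and $G_b(e_t^\circ)$. By Proposition \ref{mix} these functions have variance at most $K/n$ at each point. Monotonicity and a grid of $\lceil n^{1/3}\rceil$ points then give $\E[\gamma_i^2]\le KT^{-2/3}$.

In both cases $k_b$ is bounded and has mean $A(b)$. Write its Hoeffding decomposition as
$$k_b(X,X')=A(b)+k_b^{(1)}(X)+k_b^{(2)}(X')+k_b^\circ(X,X'),$$
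where $k_b^\circ$ integrates to zero in each argument. We bound the degenerate part as in Yoshihara (1976). Arrange four indices $s,t,s',t'$ as $t_1\le\dots\le t_4$, and let $j=\max(t_2-t_1,t_4-t_3)$. If $j\ge2$, the expectation of $\langle k_b^\circ(X_t,X_s),k_b^\circ(X_{t'},X_{s'})\rangle$ vanishes when the isolated extreme variable is replaced by an independent copy. So in all cases its modulus is at most $K\beta_{j-1}$. There are at most $Kn^2(j+1)$ quadruples for each $j$, and hence $\E\|n^{-2}\sum_{s,t}k_b^\circ(X_t,X_s)\|^2\le K/n^2$. With $\chi_b=k_b^{(1)}+k_b^{(2)}$, we have shown that
\begin{equation}\label{pt}
\E\Big\|A_T(b)-A(b)-\frac1n\sum\chi_b(X_t)\Big\|\le KT^{-2/3}.
\end{equation}
Since $\chi_\phi=\chi_A$ and $\E\|\sum\chi_A(X_t)\|^2\le Kn$, this proves (\ref{e1}).

By (\ref{der}), $\E\|k_b(X,X')-k_\phi(X,X')\|\le K|b-\phi|$. The centered variables $(\chi_b-\chi_\phi)(X_t)$ therefore have expected inner products at lag $j$ bounded by $K\min(|b-\phi|,\beta_{j-1})\le K|b-\phi|^{1/2}\beta_{j-1}^{1/2}$. With (\ref{pt}), this gives
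\begin{equation}\label{inc}
\E\|\Delta_T(b)\|\le K\big(T^{-2/3}+T^{-1/2}|b-\phi|^{1/4}\big).
\end{equation}

Finally, put $\nu(b)=T^{-1/2}+|b-\phi|$ and fix $\varepsilon\in(0,1)$. Take as a grid the points $\phi\pm T^{-1/2}((1+\varepsilon)^i-1)$, $i\ge0$, within distance $5$ of $\phi$. Its cells cover $[\phi-2,\phi+2]$. By (\ref{inc}),
$$\E\max_{b\text{ in the grid}}\frac{\|\Delta_T(b)\|}{\nu(b)}\le K\sum_{i\ge0}\Big(\frac{T^{-1/6}}{(1+\varepsilon)^{i}}+\frac{T^{-1/8}}{(1+\varepsilon)^{3i/4}}\Big)\longrightarrow0 .$$
Let $b$ lie in a cell $[b',b'']$. Then $b''-b'\le\varepsilon\nu(b)$ and $\nu(b'),\nu(b'')\le2\nu(b)$. The order of two residuals changes only when $b$ crosses their slope, and a.s.\ no slope is a grid point. Hence
$$\|A_T(b)-A_T(b')\|\le K\big(D_T(b'')-D_T(b')\big)\le(K\varepsilon+o_P(1))\,\nu(b)$$
uniformly in $b$, by the grid bound for $D_T$. As $A$ is Lipschitz, the supremum in (\ref{e2}) is at most $K\varepsilon+o_P(1)$, with $K$ independent of $\varepsilon$. This proves (\ref{e2}).
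\end{proof}

We can now prove the $\sqrt T$-asymptotic normality of the two estimators.

\begin{theorem}\label{feas}
Let $(Y_t)_t$ be a regular DI-AR(1) process.
\begin{enumerate}
\item[(i)] The estimator (\ref{slope}), which uses only the data and Kendall's tau of $C$, satisfies
$$\sqrt T(\phi_T^S-\phi)\law N\left(0,\frac{\Omega(\chi_D)}{\big(\E[\,|Q(U)-Q(U')|\,p(\xi'|U)]\big)^2}\right).$$
\item[(ii)] If $C$ is gaussian with parameter $\rho\in(-1,1)$ and $G$ is not a normal law, then for the estimator (\ref{md}), which uses only the data, $\sqrt T(\phi_T^M-\phi,\rho_T^M-\rho)$ converges in distribution to a centered normal vector.
\end{enumerate}
In both cases the estimator of $\phi$ has a strictly positive asymptotic variance.
\end{theorem}
\begin{proof}
For fixed $x$, Proposition \ref{exp} gives
$$\Pp\big(\sqrt T(\phi_T^S-\phi)\le x\big)=\Pp\big(D_T(\phi+x/\sqrt T)\ge\alpha\big)=\Pp\Big(\frac1{\sqrt T}\sum\chi_D(X_t)+xD'(\phi)+o_P(1)\ge0\Big).$$
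Part (i) follows from (\ref{clt}) and (\ref{der}).

For (ii), put $h=G^{-1}\circ\Phi$ and $q=Q\circ\Phi$. Both are $C^1$ and strictly increasing, and $h'$ is not constant. We first prove identification. Suppose that $M(b)=\Gamma(r)$. By uniqueness of Laplace transforms, $(U,e(b))$ has the gaussian copula with parameter $r$, and $|r|<1$ because this vector has a density. Let $h_b=G_b^{-1}\circ\Phi$ and $\bar r=\sqrt{1-r^2}$. Computing the conditional quantiles of $e(b)$ given $U=\Phi(z)$ in two ways, and using continuity, we find
$$h(\rho z+\bar\rho\zeta)-(b-\phi)q(z)=h_b(rz+\bar r\zeta)\qquad\text{for all }z,\zeta .$$
Taking $z=0$ shows that $h_b$ is $C^1$. Differentiation in $\zeta$ gives $\bar\rho h'(\rho z+\bar\rho\zeta)=\bar rh_b'(rz+\bar r\zeta)$. If $r\ne\rho$, the two arguments vary independently and $h'$ would be constant. So $r=\rho$. Then $(b-\phi)q(z)$ is a function of $\rho z+\bar\rho\zeta$, hence constant, and $b=\phi$.

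Next we prove that $M'(\phi)$ and $\Gamma'(\rho)$ are linearly independent. Let $Z_1=\Phi^{-1}(U)$, $Z_2=\Phi^{-1}(W)$ and $a(x)=\int_0^1Q(u)p(x|u)du$. From (\ref{der}) and the definition of $\Gamma$,
\begin{equation}\label{mp}
M'(\phi)=\E\big[J_2(U,W)\big(a(\xi)-Q(U)g(\xi)\big)\big],\qquad\Gamma'(\rho)=\bar\rho^{-2}\,\E\big[J_2(U,W)\Phi'(Z_2)(Z_1-\rho Z_2)\big].
\end{equation}
Suppose that $c_1M'(\phi)+c_2\bar\rho^2\Gamma'(\rho)=0$. Since $J_2=\lambda_2J$, uniqueness of Laplace transforms of signed measures and continuity give
$$c_1\big(a(h(z_2))-q(z_1)g(h(z_2))\big)+c_2\Phi'(z_2)(z_1-\rho z_2)=0\qquad\text{for all }z_1,z_2 .$$
Subtract the identities for $z_1=1$ and $z_1=0$, and use $g\circ h=\Phi'/h'$. We get $c_1(q(1)-q(0))=c_2h'(z_2)$ for all $z_2$, which forces $c_2=c_1=0$.

We conclude by the minimum distance argument of Pakes and Pollard (1989). Write $\vartheta=(b,r)$, $\vartheta_0=(\phi,\rho)$, $\vartheta_T=(\phi_T^M,\rho_T^M)$ and $E_T=M_T(\phi)-M(\phi)$. The linear map $\mathcal L(x_1,x_2)=x_1M'(\phi)-x_2\Gamma'(\rho)$ is injective; let $\mathcal L^+=(\mathcal L^*\mathcal L)^{-1}\mathcal L^*$. By Proposition \ref{exp}, the criterion in (\ref{md}) converges uniformly in probability to a continuous function vanishing only at $\vartheta_0$. So $\vartheta_T$ is consistent. Along any random sequence $\vartheta$ tending to $\vartheta_0$ in probability, (\ref{e2}) gives
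$$M_T(b)-\Gamma(r)=E_T+\mathcal L(\vartheta-\vartheta_0)+o_P\big(T^{-1/2}+|\vartheta-\vartheta_0|\big).$$
Comparing the criterion at $\vartheta_T$ and at $\vartheta_0$ yields $\vartheta_T-\vartheta_0=O_P(T^{-1/2})$. The point $\vartheta_T^\circ=\vartheta_0-\mathcal L^+E_T$ lies in $[-1,1]^2$ with probability tending to one, and $E_T+\mathcal L(\vartheta_T^\circ-\vartheta_0)$ is orthogonal to the range of $\mathcal L$. Comparing the squared criterion at $\vartheta_T$ and at $\vartheta_T^\circ$ therefore yields $\|\mathcal L(\vartheta_T-\vartheta_T^\circ)\|^2=o_P(1/T)$. Hence
$$\sqrt T(\vartheta_T-\vartheta_0)=-\frac1{\sqrt T}\sum\mathcal L^+\chi_M(X_t)+o_P(1),$$
and (ii) follows by applying (\ref{clt}) to linear combinations of the two components.

It remains to prove positivity. The asymptotic variance of the estimator of $\phi$ is $\Omega(\chi)$, where $\chi=\chi_D/D'(\phi)$ in (i) and $\chi$ is the first component of $\mathcal L^+\chi_M$ in (ii). The partial derivatives
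\begin{align*}
\partial_u\chi_D&=2-4\Pp(\xi\le x|U=u),&\partial_x\chi_D&=2\int_0^1\operatorname{sign}(u'-u)\,p(x|u')\,du',\\
\partial_u\chi_M&=J_1-\E[J_1|U=u],&\partial_x\chi_M&=g(x)\big(J_2-\E[J_2|\xi=x]\big)
\end{align*}
are bounded and continuous on $(0,1)\times\mathbb R$. Symmetrizing in $(u,u')$ gives $\E[Q(U)\partial_x\chi_D(X)]=-D'(\phi)$, and (\ref{mp}) gives $\E[Q(U)\partial_x\chi_M(X)]=-M'(\phi)$. So in both cases
\begin{equation}\label{orth}
\E[\partial_u\chi(X)|U]=0,\qquad\E[Q(U)\partial_x\chi(X)]=-1 .
\end{equation}
By Proposition \ref{coup}, (\ref{gap}) also holds for the limit process. Hence $w(y)=\sum_{j\ge1}\E[\chi(X_j^*)|Y_0^*=y]$ converges in $L^2(F)$, and $\chi(X_t^*)+w(Y_t^*)-w(Y_{t-1}^*)$ is a martingale difference with variance $\Omega(\chi)$. Suppose that $\Omega(\chi)=0$. Then
$$\chi(F(y),y'-\phi y)=w(y)-w(y')$$
for Lebesgue-almost all $(y,y')$, and $w$ is essentially bounded. We integrate this identity against the law of two consecutive states of the limit process with parameter $\phi+\varepsilon$. If $Q^\varepsilon$ is the quantile function of that process, we obtain
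$$\E\big[\chi\big(F(Q^\varepsilon(U)),\,\xi+\varepsilon Q^\varepsilon(U)\big)\big]=0 .$$
The contraction in Proposition \ref{contr} gives $\|Q^\varepsilon-Q\|_2=O(\varepsilon)$, and $F$ is Lipschitz. So the argument of $\chi$ differs from $X$ by $O(\varepsilon)$ in $L^2$. A first-order expansion and (\ref{orth}) show that the left-hand side is $-\varepsilon+o(\varepsilon)$, a contradiction.
\end{proof}

\section{Concluding remarks}\label{sec6}

The asymptotic normality of the corrected OLS estimator does not depend on the gaussian structure. Under a fourth moment it holds for every positive copula density and, in studentized form, for every absolutely continuous copula. In regular models the infeasible correction can be avoided once Kendall's tau is known. With a gaussian copula even this information is superfluous, unless the innovations are normal. The original DIG-AR(1) model is such an exception: there the data alone do not allow consistent estimation, while a known $\rho$ leads to the efficient variance $(1-\rho^2)^{-1}-\phi^2$. All our limits are for fixed parameters. We have not studied the efficiency of the rank estimators, nor their behavior under tails heavier than exponential, which regularity excludes.

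\end{document}
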